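# A Lower Bound for Floating Point Conjugate Gradient on Linear Systems from Multicommodity Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

The multicommodity flow algorithm of Kamath and Palmon solves systems with the matrix $I+SB^TBS$ by $n$ iterations of conjugate gradient. Here $B$ is the incidence matrix of a graph on $n$ nodes and $S$ is diagonal. We show how badly this count can fail with $p$ bit numbers. For every $\nu<1/2$ there is a constant $C$ such that, if $n^C\le\kappa\le 2^p$ and $n\ge Cp\log\kappa$, then on some such system of condition number at most $\kappa$ the relative error is at least $1/20$ for $\kappa^\nu$ iterations.

The bound holds for a deterministic program: the Hestenes–Stiefel recurrences, with every operation rounded to nearest, an unbounded exponent range, and a fixed order of summation at the nodes. We do not assume that the rounding errors are random or adversarial. The proof forces one large error in the first iteration and uses a conservation law to show that later errors cannot undo it.

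It follows that, on sparse graphs with polynomially bounded condition number, this program needs $\Omega(mn^2/\log n)$ bit operations in the worst case, at every precision above a constant multiple of $\log n$.

## 1 Introduction

An interior point algorithm for multicommodity flow spends most of its time on linear systems. For a graph with $n$ nodes and $m$ edges, the first variant of the algorithm of Kamath and Palmon [7] repeatedly solves

$$Mx=b,\qquad M=I+SB^TBS. \tag{1.1}$$

Here $B$ is the $n\times m$ incidence matrix and $S$ is a positive diagonal matrix. Since $M$ has at most $n$ distinct eigenvalues, conjugate gradient [6] finishes in $n$ iterations, or $O(mn)$ operations [7, Claim 4.2]. The same paper bounds the condition numbers by a polynomial and concludes that logarithmic precision suffices [7, Theorem 6.1].

In this paper, we show that the iteration count does not survive at this precision, or even at much higher precision. For any fixed $\nu<1/2$ we construct systems (1.1) of condition number at most $\kappa$ on which $p$ bit conjugate gradient keeps a constant relative error for $\kappa^\nu$ iterations. The construction needs $n^C\le\kappa\le2^p$ and $n\ge Cp\log\kappa$. Two cases show what this means.

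- If $p$ is a constant multiple of $\log\kappa$, however large, then $O(\log^2\kappa)$ nodes suffice. The number of iterations is $2^{\Omega(\sqrt n)}$.
- If $\kappa=n^A$ for a large constant $A$, then $n^{\nu A}$ iterations are needed at every precision from $A\log n$ up to $\Theta(n/\log n)$.

| paper | arithmetic | iterations |
|---|---|---|
| Hestenes and Stiefel [6], Kamath and Palmon [7] | exact | at most $n$ |
| Greenbaum [4], as stated in [10, Theorem 2] | $O(\log n\kappa)$ bits | $O(\sqrt\kappa\log\kappa)$ |
| Musco, Musco and Sidford [10] | see note (a) | $\Omega(\kappa^{1/5})$ |
| This paper, see note (b) | $p$ bits, rounded to nearest | more than $\kappa^\nu$, for any fixed $\nu<1/2$ |

(a) A limit on what Greenbaum's bound can guarantee, rather than a bound on a computation.
(b) For the program of Section 2, when $n^C\le\kappa\le2^p$ and $n\ge Cp\log\kappa$.

*Figure 1: Iterations of conjugate gradient needed for a small constant error.*

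It is well known from experiments that rounding delays conjugate gradient [5], and the cost of the longer numbers needed to imitate exact arithmetic motivates the work of Peng and Vempala [11]. Greenbaum [4] bounded the error by that of the best polynomial on small intervals around the eigenvalues. Musco, Musco and Sidford [10] showed that such polynomials can need degree $\Omega(\kappa^{1/5})$ even when there are few eigenvalues. They expected the true exponent to be $1/2$, and they left open whether the finite precision iteration itself obeys such a bound. We obtain both conclusions for our program and our matrices, with any exponent below $1/2$.

Other lower bounds are of a different kind. Those for matrix–vector queries [1, 3] cannot exceed the dimension. Sinha [13] gives a sufficient precision for conjugate gradient and a two-dimensional example showing that the precision must depend on $\kappa$. We know of no earlier proof that actual rounding causes a delay superpolynomial in the dimension when $2^p$ exceeds an arbitrary fixed power of $\kappa$.

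The difficulty is that we can neither choose nor predict the errors of a long computation. We control only the first iteration. Two small triangles in the graph produce an error of order $2^{-p}\sqrt\kappa$ in that iteration. Rounding then makes their entries equal, and they never produce such an error again. The large error makes a certain quadratic form definite. Exact iterations conserve this form, and ordinary errors need nearly $\sqrt\kappa$ iterations to change it appreciably.

Three ideas come from earlier work. Crowder and Wolfe [2] and Powell [12] showed that one wrong search direction can destroy finite termination. Our quadratic form is modelled on the generating function of Uhlenbeck's integrals for the Neumann system and its discrete versions [8, 9]. Spreading the eigenvalues over all scales, and weighing each root of a polynomial against them, follows [10].

The result has limits. It is asymptotic, and we claim nothing for $p=53$. It concerns one implementation, and other methods solve (1.1) quickly, since the system reduces to a diagonally dominant one [14]. It does not affect the exact arithmetic bounds of [7] or the variant there that uses matrix inversion.

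Section 2 will fix the arithmetic and the program. Section 3 will give the construction and the main theorem. Section 4 will analyze the rounding errors. Section 5 will introduce the conserved form, and Section 6 will prove that it is stable. Section 7 will deduce slow convergence. Section 8 will give the bound on bit operations and show that our systems occur near a central path.

## 2 Conjugate gradient in floating point

Let $\epsilon=2^{-p}$. A *$p$ bit number* is $0$ or $\pm i2^j$, where $i,j$ are integers and $2^{p-1}\le i<2^p$. We write $\mathrm{fl}(y)$ for the $p$ bit number nearest to $y$, with ties going to even $i$. This is the default IEEE rule, without overflow or underflow.

The map $\mathrm{fl}$ is odd and monotone, commutes with multiplication by powers of two, and has relative error at most $\epsilon$. The $p$ bit numbers in $[1/2,1]$ are the multiples of $\epsilon$. Those in $[1,2]$ are the multiples of $2\epsilon$.

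The input is a directed graph with numbered edges, weights $s_e$ forming the diagonal of $S$, and a vector $b$. The column of $B$ for the edge $vw$ has $-1$ at $v$ and $1$ at $w$. In the following procedures each arithmetic operation is rounded separately.

**MULTIPLY**$(d)$:

1. Compute $s_ed_e$ for every edge $e$.
2. For each node $v$ compute its excess $\xi_v$. Start from $0$, add the products of the entering edges, and then subtract those of the leaving edges. Take each group in numerical order.
3. For each edge $e=vw$ return $q_e=d_e+s_e(\xi_w-\xi_v)$.

**CG**: Set $x_0=0$, $r_0=d_0=b$ and $\gamma_0=r_0^Tr_0$. For $t=0,1,\dots$ do the following.

1. Set $q_t=\text{MULTIPLY}(d_t)$ and $\alpha_t=\gamma_t/(d_t^Tq_t)$.
2. Set $x_{t+1}=x_t+\alpha_td_t$ and $r_{t+1}=r_t-\alpha_tq_t$.
3. Set $\gamma_{t+1}=r_{t+1}^Tr_{t+1}$, $\beta_t=\gamma_{t+1}/\gamma_t$ and $d_{t+1}=r_{t+1}+\beta_td_t$.

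Inner products may be summed in any order. We use only that a sum of $m$ non-negative products has relative error $O(m\epsilon)$. Norms are Euclidean, and $\log$ is to base two.

## 3 The Construction

Fix $0<\nu<\nu'<1/2$. Constants hidden in asymptotic notation may depend on $\nu$ and $\nu'$, but not on $C$, which is chosen last. Assume that $n\ge2$, $n^C\le\kappa\le2^p$ and $n\ge Cp\log\kappa$.

Let $s_*$ be the power of two in $(\sqrt\kappa/8,\sqrt\kappa/4]$. Define

$$T=\lfloor\kappa^\nu\rfloor,\qquad K=n^3,\qquad h=\frac1{C_1p},\qquad N=\Big\lfloor\frac1h\ln\frac{\kappa}{16K}\Big\rfloor,\qquad \eta=\frac{s_*\epsilon}2,\qquad \sigma=\frac{\eta}{C_2N}.$$

The constants $C_1,C_2\ge1$ will be fixed in Claims 7.1 and 5.2. For large $C$ we have $p\le n$ and $3N+12\le n$, and also

$$\epsilon\le\sigma\le\eta\le\kappa^{-1/2}\le n^{-2},\qquad \sigma/\epsilon=\Omega(\sqrt\kappa/n).$$

Call a quantity *small* if increasing $C$ puts it below any given positive constant. The following are small:

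$$\frac1n,\qquad h,\qquad \frac1{Nh},\qquad \frac\sigma h,\qquad \frac{n^3T\epsilon}{\sigma},\qquad T\,Nh\,e^{-\nu'Nh}. \tag{3.1}$$

The fifth is $O(n^4\kappa^{\nu-1/2})$ and the sixth is $O(n^2\kappa^{\nu-\nu'}\log\kappa)$.

For $0\le j<N$ put

$$s_j=\mathrm{fl}\Big(\sqrt{(Ke^{jh}-1)/2}\Big),\qquad \lambda_j=1+2s_j^2,\qquad b_j=\mathrm{fl}\big(\chi/\sqrt{N\lambda_j}\big).$$

Thus $\lambda_j=Ke^{jh}(1+O(\epsilon))$. The number $\chi\in[1/8,1/4]$ will be chosen in Claim 4.2.

The graph has a directed ring on $n-2N-6$ nodes $o_0,o_1,\dots$. It also has leaves $\ell_j^+,\ell_j^-$ for $0\le j<N$, and two triangles with nodes $v_i^+$ and $v_i^-$ for $i=0,1,2$. The edges are numbered by going down Figure 2. Indices are cyclic on the ring and on the triangles.

| edges | weight | entry of $b$ | class |
|---|---|---|---|
| $v_i^\pm\to v_{i+1}^\pm$ | $s_*$ | $\pm(1-\epsilon)$ | triangle |
| $v_{i+1}^\pm\to v_i^\pm$ | $s_*$ | $\pm(1-2\epsilon)$ | triangle |
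| $v_i^\pm\to o_{N+i}$ | $1/2$ | $\pm1$ | spoke |
| $\ell_j^\pm\to o_j$ | $s_j$ | $\pm b_j$ | $j$ |
| $o_i\to o_{i+1}$ | $1/2$ | $\epsilon$ | ring |
| $o_j\to\ell_j^\pm$ | $s_j$ | $\mp b_j$ | $j$ |

*Figure 2: The hard system.*

We can now state the main result. Its proof rests on the next four sections.

**Theorem 3.1.** *For every $\nu\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that $n\ge2$, $n^C\le\kappa\le2^p$ and $n\ge Cp\log\kappa$. Then there is a connected graph with $n$ nodes, between $n$ and $2n$ edges, and no parallel edges, together with $p$ bit weights $1/2\le s_e\le\sqrt\kappa$ and a $p$ bit vector $b\neq0$, such that $M$ has condition number at most $\kappa$ and the iterates of CG satisfy*

$$\|x_t-M^{-1}b\|\ge\|b\|/20\qquad\text{for all }t\le\kappa^\nu.$$

*Proof.* The graph above has $n+2N+12$ edges. Its degrees are at most $6$ and every $s_e^2\le\kappa/16$. Hence $I\preceq M\preceq(1+12\kappa/16)I\preceq\kappa I$.

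By Claim 4.1, the exact solution has entries $\pm4/5$ on the six spokes. By Theorem 7.1, the entries of $x_t$ there have absolute value at least $0.91$ for $1\le t\le T$. Also $x_0=0$. So the squared error is always at least $6(0.11)^2$, while $\|b\|^2\le19$. □

Since $M\succeq I$, the relative error in the Euclidean norm, the relative error in the $M$-norm, and the relative residual are then all at least $1/20$.

## 4 Analysis of the rounding errors

In this section we compare the computation with a recurrence for a diagonal matrix.

Call a vector *uniform* if on each class it is a multiple of the sign pattern of $b$. We identify it with a vector in $\mathbb R^{N+3}$, whose coordinate for a class is that multiple times the square root of the size of the class. This preserves inner products.

Let $\Lambda$ be the diagonal matrix with entry $1$ for the triangle and ring classes, $5/4$ for the spoke class, and $\lambda_j$ for class $j$. Let $\Lambda'$ be the same matrix with $5/4+\eta$ in place of $5/4$.

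The vector $b$ is not quite uniform. Let $\bar b$ be the uniform vector obtained by replacing its triangle entries by $\pm1$. Put

$$\hat b=\bar b/\|\bar b\|,\qquad a_0=1/(\hat b^T\Lambda'\hat b).$$

**Claim 4.1.**

1. *If $d$ is uniform then $Md=\Lambda d$. Moreover MULTIPLY$(d)$ is uniform and agrees with $\Lambda d$ up to a factor $1+O(\epsilon)$ in each entry.*
2. *MULTIPLY$(b)$ equals $b$ on the triangles and $\pm(5/4+\eta)$ on the spokes. On the other edges it equals MULTIPLY$(\bar b)$.*
3. *The entries of $M^{-1}b$ on the spokes are $\pm4/5$.*

*Proof.* Let $d$ be uniform. At a ring node the terms of the excess come in consecutive pairs that cancel: two spokes or two entering leaf edges, then the two ring edges, then two leaving leaf edges. Some pairs may be absent. The computed excess is exactly $0$.

At a triangle node the first four partial sums have the form $y,2y,y,0$ and are exact. The excess is therefore $-d_e/2$, where $e$ is the spoke at that node. It is the same at all three nodes of a triangle. At a leaf the excess is $-2\,\mathrm{fl}(s_jd_e)$, where $e$ is the edge leaving the leaf.

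Step 3 now returns $d_e$ on triangle and ring edges, $\mathrm{fl}(5d_e/4)$ on spokes, and $\lambda_jd_e(1+O(\epsilon))$ on class $j$. The output is uniform because $\mathrm{fl}$ is odd. The same calculation without rounding gives $Md=\Lambda d$.

For $d=b$ only the triangle nodes behave differently. At $v_i^+$ the entering products sum to $s_*(2-3\epsilon)$. This is a tie, and it is rounded to $s_*(2-4\epsilon)$. The remaining partial sums are exact:

$$s_*(1-3\epsilon),\qquad -s_*\epsilon,\qquad -s_*\epsilon-\tfrac12.$$

All three nodes again have the same excess, so $q_e=b_e$ on the triangle. On a spoke, $q_e=1+\frac12(\frac12+s_*\epsilon)=5/4+\eta$ exactly. The other triangle gives the negatives of these values.

Finally, $b-\bar b$ is a circulation on edges of equal weight, so $M$ fixes it. Hence $M^{-1}b=\Lambda^{-1}\bar b+(b-\bar b)$. □

**4.1 The first iteration.** The first product has the large error $\eta$. We now show that the first iteration also removes its cause.

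**Claim 4.2.** *We can choose $\chi$ so that $0.91\le\alpha_0\le0.93$ and $1.2\le2^{-i}\beta_0\le1.3$ for some integer $i$. Each entry of $r_1$ agrees with that of $\bar b-a_0\Lambda'\bar b$ up to a factor $1+O(n\epsilon)$.*

*Proof.* We have $\|\bar b\|^2=18+O(1/n)$ and $\bar b^T\Lambda'\bar b=19.5+4\chi^2+O(1/n)$. So $0.911\le a_0\le0.921$ for every $\chi\in[1/8,1/4]$. By Claim 4.1, $\alpha_0=a_0(1+O(n\epsilon))$.

Every diagonal entry $\lambda$ of $\Lambda'$ satisfies $|1-a_0\lambda|\ge\lambda/15$. The subtraction that forms $r_1$ thus magnifies relative errors by at most a constant. This proves the statement about $r_1$.

Let $\bar\lambda\ge K/2$ be the average of $\lambda_0,\dots,\lambda_{N-1}$. The leaf edges dominate $\|r_1\|^2$, and so

$$\beta_0=(1+O(1/n))\cdot\frac{2\chi^2}{9}\Big(\frac{18}{19.5+4\chi^2}\Big)^2\bar\lambda .$$

The main term is continuous in $\chi$ and grows by a factor greater than $2$ on $[1/8,1/4]$. Choose $\chi$ so that it equals $1.25\cdot2^i$ for an integer $i$. □

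**Claim 4.3.** *The vectors $r_t$ and $d_t$ are uniform for every $t\ge1$.*

*Proof.* By Claim 4.1 it is enough to treat $t=1$ and the triangle with positive entries. These entries are $1-j\epsilon$ with $j\in\{1,2\}$, and $q_0$ has the same entries there.

The number $\alpha_0$ is a multiple of $\epsilon$, and $\alpha_0(1-j\epsilon)$ is within $0.18\epsilon$ of $\alpha_0-j\epsilon$. It is rounded to that number. So the entry of $r_1$ is exactly $1-\alpha_0$ for both values of $j$.

Write $\beta_0=2^iy$, where $y\in[1.2,1.3]$ is a multiple of $2\epsilon$. Both $y$ and $2y$ lie strictly between $1$ and $3$. Hence $y(1-j\epsilon)$ is rounded to $y-2\epsilon$ for both values of $j$, and the entries of $d_1$ agree as well. □

**4.2 The later iterations.** From now on we need only bounds on the errors.

**Definition 4.1.** *A state is a pair $(r,u)$ of vectors in $\mathbb R^{N+3}$. There are two moves, each carried out exactly:*

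$$\text{R-move: }\ r\leftarrow r-a\Lambda u,\ \ a=\frac1{u^T\Lambda u};\qquad\quad \text{U-move: }\ u\leftarrow u+cr,\ \ c=\frac1{r^Tr}.$$

*A $\delta$-perturbation multiplies each coordinate of $r$ and of $u$ by its own factor in $[1-\delta,1+\delta]$. The starting state is $(\hat b-a_0\Lambda'\hat b,\ \hat b)$.*

For $t\ge1$ put $\hat r_t=r_t/\|\bar b\|$ and $\hat u_t=\|\bar b\|\,d_t/\gamma_t$. Put $\hat r_0=\hat u_0=\hat b$.

**Theorem 4.1.** *There is $\delta=O(n\epsilon)$ such that the computation is described by an alternating sequence of moves U, R, U, … from the starting state, with a $\delta$-perturbation before and after each move. The state $(\hat r_t,\hat u_t)$ is reached after $2t-1$ moves. This description is valid until $r$ or $u$ becomes zero, and until then CG does not divide by zero.*

*Proof.* By Claims 4.1 and 4.3, all the inner products have non-negative terms. Write $a(u)=1/(u^T\Lambda u)$ and $c(r)=1/(r^Tr)$. Substituting in CG gives

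$$\hat r_{t+1}=E_1\big(\hat r_t-a(\hat u_t)\Lambda E_2\hat u_t\big)\quad(t\ge1),\qquad \hat u_{t+1}=E_3\big(\hat u_t+c(\hat r_{t+1})E_4\hat r_{t+1}\big)\quad(t\ge0).$$

The $E_i$ are diagonal matrices, depending on $t$, with entries $1+O(n\epsilon)$.

Let $\tilde u$ be $E_2\hat u_t$ multiplied by the scalar $a(E_2\hat u_t)/a(\hat u_t)=1+O(n\epsilon)$. Then $a(\tilde u)\tilde u=a(\hat u_t)E_2\hat u_t$. The first equation thus amounts to perturbing $\hat u_t$ to $\tilde u$, making an R-move, and perturbing the result to $(\hat r_{t+1},\hat u_t)$. The second equation is treated in the same way.

By Claim 4.2, $(\hat r_1,\hat u_0)$ is a perturbation of the starting state. We merge this perturbation with the one before the first move. □

Let $c_1,a_1,c_2,a_2,\dots$ be the coefficients of these moves, and put $c_0=1$. They are positive. Define polynomials by

$$R_0=U_0=1,\qquad R_{t+1}(z)=R_t(z)-a_tzU_t(z),\qquad U_{t+1}(z)=U_t(z)+c_{t+1}R_{t+1}(z). \tag{4.1}$$

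Then $U_t$ has degree at most $t$, and $U_t(0)=c_0+\dots+c_t\ge1$.

## 5 A Conserved Quadratic Form

In this section we attach a form in two variables to each state. Let $\iota=1$ if the next move is an R-move, and $\iota=-1$ otherwise. Sums over $i$ run over all $N+3$ classes, and $\lambda_i$ is the corresponding entry of $\Lambda$. For a real $z$ different from all $\lambda_i$, define

$$W_z(X,Y)=\sum_i\frac{\lambda_i(u_iX-r_iY)^2}{z-\lambda_i}+\|r\|^2Y^2-\iota XY.$$

Its symmetric matrix has the entries

$$W_{11}=\sum_i\frac{\lambda_iu_i^2}{z-\lambda_i},\qquad W_{12}=-\frac\iota2-\sum_i\frac{\lambda_ir_iu_i}{z-\lambda_i},\qquad W_{22}=\sum_i\frac{z\,r_i^2}{z-\lambda_i}. \tag{5.1}$$

**Claim 5.1.** *Let $W_z$ and $W_z^+$ be the forms before and after a move. For an R-move, $W_z^+(X-azY,\,Y)=W_z(X,Y)$. For a U-move, $W_z^+(X,\,Y+cX)=W_z(X,Y)$. In particular, moves preserve $\det W_z$.*

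*Proof.* Put $\Delta_i=u_iX-r_iY$. In an R-move, $\Delta_i$ becomes $\Delta_i-a(z-\lambda_i)u_iY$. Let $r^+=r-a\Lambda u$. Since $a\,u^T\Lambda u=1$, the sum over $i$ changes by

$$-2aY\sum_i\lambda_iu_i\Delta_i+a^2Y^2\sum_i\lambda_i(z-\lambda_i)u_i^2=-2XY+azY^2+(\|r\|^2-\|r^+\|^2)Y^2.$$

The other terms change from $\|r\|^2Y^2-XY$ to $\|r^+\|^2Y^2+(X-azY)Y$. The two changes cancel.

In a U-move no $\Delta_i$ changes. Since $\|r\|^2=1/c$, the other terms become $(Y+cX)^2/c-X(Y+cX)=Y^2/c+XY$, which is their old value. □

The substitutions in Claim 5.1 are those of (4.1). So the form will bound $U_t(z)$ wherever it is definite. We show that the error $\eta$ makes it definite just below each $\lambda_j$.

**Definition 5.1.** *A test point is a number $z=Ke^{jh-\tau}$ with $0\le j<N$ and $2\sigma\le\tau\le3\sigma$.*

Since $\epsilon/\sigma$ and $\sigma/h$ are small, a test point satisfies

$$\sigma\le\frac{\lambda_j-z}{\lambda_j}\le4\sigma,\qquad \frac{z+\lambda}{|z-\lambda|}=O(1/h)=O(n) \tag{5.2}$$

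for every diagonal entry $\lambda\ne\lambda_j$ of $\Lambda$ or $\Lambda'$.

**Claim 5.2.** *In the starting state, $\det W_z=-1/4+O(\eta)$ for all $z<0$. If $C_2$ is a large enough constant, then at every test point $\det W_z\ge1$ and $|W_z(R_1(z),U_0(z))|=O(\eta z)$.*

*Proof.* Claim 5.1 holds for any positive diagonal matrix. Apply it with $\Lambda'$ to the R-move from $(\hat b,\hat b)$, which leads to the starting state. With $V=X-Y$, the form before that move is

$$\phi V^2-VY,\qquad \phi=\sum_i\frac{\lambda_i'\hat b_i^2}{z-\lambda_i'}.$$

Replacing $\Lambda'$ by $\Lambda$ after the move changes only the spoke term. Write $\lambda=5/4$ and $\lambda'=5/4+\eta$, and let $\hat b_{sp}$ be the spoke coordinate of $\hat b$. We obtain

$$W_z(X-a_0zY,\,Y)=\phi V^2-VY-k(V-\psi Y)^2,$$

where

$$k=\frac{\eta\,\hat b_{sp}^2\,z}{(z-\lambda)(z-\lambda')},\qquad \psi=a_0(z-\lambda').$$

The changes of variables have determinant one. Therefore

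$$\det W_z=-\phi k\psi^2+k\psi-\tfrac14,\qquad W_z(R_1(z),U_0(z))=-k\psi^2.$$

For $z<0$ we have $|k\psi|=O(\eta)$, $|k\psi^2|=O(\eta|z|)$ and $|\phi|\le1/(a_0|z|)$. This gives the first statement.

At a test point, $k\psi>0$. Also $k\psi^2=\Theta(\eta z)$, because $\hat b_{sp}^2=1/3+O(1/n)$. Since $\lambda_j\hat b_j^2=\Theta(1/N)$, class $j$ contributes $\Omega(1/(N\sigma z))$ to $-\phi$. By (5.2), the other classes contribute $O(n/z)$ in absolute value. Hence

$$\det W_z\ge\Omega\Big(\frac{\eta}{N\sigma}\Big)-O(n\eta)-\frac14=\Omega(C_2)-O(n\eta)-\frac14.$$

These hidden constants do not depend on $C_2$, so a large $C_2$ gives $\det W_z\ge1$. □

## 6 Stability

In this section we show that ordinary rounding errors change the form slowly. The estimates must not lose powers of $\kappa$, although $\|r\|\,\|u\|$ may be polynomially large in $\kappa$. The negative values of $z$ supply the right normalization.

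For $y>0$ put

$$f(y)=\sum_i\frac{r_i^2}{y+\lambda_i},\qquad g(y)=\sum_i\frac{\lambda_iu_i^2}{y+\lambda_i}.$$

By (5.1), $-\det W_{-y}=W_{12}^2+yf(y)g(y)$, where $W_{12}$ is taken at $z=-y$. Call a state *balanced* if this is at most $1$ for all $y>0$. A balanced state satisfies

$$yf(y)g(y)\le1\ \text{ for all }y>0,\qquad |r_iu_i|\le2\ \text{ for all }i. \tag{6.1}$$

The second inequality follows from the first by taking $y=\lambda_i$.

**Claim 6.1.** *A $\delta$-perturbation of a balanced state changes $\det W_{-y}$ by $O(n\delta)$ for every $y>0$.*

*Proof.* The product $yfg\le1$ is multiplied by $1+O(\delta)$. The entry $W_{12}$ has absolute value at most $1$, and it changes by at most $3\delta\sum_i|r_iu_i|\le6n\delta$. □

**Claim 6.2.** *Suppose that the state is balanced, $z$ is a test point, and $\det W_z\ge1/4$. Then a $\delta$-perturbation multiplies $W_z(v)$ by $1+O(n^2\delta/\sigma)$ for every non-zero $v\in\mathbb R^2$.*

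*Proof.* Let $g=g(z)$. It is positive, since $u=0$ would give $W_{11}=0$ and $\det W_z\le0$. For $v=(X,Y)$ put $|v|^2=gX^2+Y^2/g$. This form has determinant one, and $2|XY|\le|v|^2$. By (6.1), $zf(z)\le1/g$.

Let $j$ be the index of the test point. Split $W_z=P+Q$, where

$$P=\frac{\lambda_j(u_jX-r_jY)^2}{z-\lambda_j},\qquad Q=r_j^2Y^2-\iota XY+\sum_{i\ne j}\frac{\lambda_iu_i^2X^2-2\lambda_ir_iu_iXY+zr_i^2Y^2}{z-\lambda_i}.$$

We have $u_j^2\le3g$ and $r_j^2\le3zf(z)\le3/g$. So $|P(v)|\le6|v|^2/\sigma$. By (5.2) and (6.1), the absolute values of the individual terms of $Q(v)$ sum to $O(n^2)|v|^2$.

Thus $|W_z(v)|=O(|v|^2/\sigma)$. Since $\det W_z\ge1/4$, the form is definite, and

$$\Omega(\sigma)\,|v|^2\le|W_z(v)|\le O(1/\sigma)\,|v|^2. \tag{6.2}$$

Suppose that the perturbation multiplies $u_j$ by $1+e_1$ and $r_j$ by $1+e_2$. Put $v'=(e_1X,e_2Y)$, so that $|v'|\le\delta|v|$. Mark the perturbed forms with a tilde. Then $\tilde P(v)=P(v+v')$, and hence

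$$\tilde W_z(v)=W_z(v+v')+\big(\tilde Q(v)-Q(v+v')\big).$$

Comparing term by term, the bracket is $O(n^2\delta)|v|^2$. By (6.2) this is $O(n^2\delta/\sigma)\,|W_z(v)|$.

Again by (6.2), $|W_z(v')|^{1/2}=O(\delta/\sigma)\,|W_z(v)|^{1/2}$. Since $|W_z|^{1/2}$ is a norm, the triangle inequality gives $W_z(v+v')=(1+O(\delta/\sigma))W_z(v)$. □

**Theorem 6.1.** *CG performs its first $T$ iterations without dividing by zero. For every $t\le T$ and every test point $z$,*

$$|U_t(z)|=O(n\sqrt z)\,U_t(0).$$

*Proof.* The sequence in Theorem 4.1 contains $O(T)$ perturbations. By (3.1), both $Tn\delta$ and $Tn^2\delta/\sigma$ are small. We argue by induction along the sequence, starting from Claim 5.2. Claim 5.1 handles the moves, and Claims 6.1 and 6.2 handle the perturbations.

For $y>0$, the value $-\det W_{-y}$ stays below $1/4+O(\eta+Tn\delta)<1$. So every state is balanced. At a test point, the factors from Claim 6.2 have a product between $1/2$ and $2$, for every vector. So the determinant stays at least $1/4$. The form is then definite, which by (5.1) forces $r\ne0$ and $u\ne0$. This completes the induction.

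For $t\geq 1$, the state $(\hat r_t,\hat u_t)$ therefore satisfies $|W_z(R_t(z),U_t(z))|=O(\eta z)$. We use the identity

$$W_{11}\,W_z(X,Y)=(W_{11}X+W_{12}Y)^2+(\det W_z)\,Y^2.$$

By (5.2), $|W_{11}|=O(\|\hat u_t\|^2/\sigma)$. Hence

$$U_t(z)^2=O(\eta z/\sigma)\,\|\hat u_t\|^2=O(nz)\,\|\hat u_t\|^2.$$

A U-move increases $\|u\|^2$ by $c(2r^Tu+1)$, which is at most $(4n+1)c$ by (6.1). The perturbations together contribute a factor of at most $2$. So $\|\hat u_t\|^2=O(n)\,U_t(0)$. The theorem follows because $U_t(0)\ge1$. □

## 7 Bounding the Rate of Convergence

We first show that a polynomial of degree at most $T$ that is bounded at the test points is almost flat at the origin.

**Claim 7.1.** *Let $C_1$ be a large enough constant. Let $P$ have degree at most $T$, with $P(0)=1$ and $|P(z)|\le J\sqrt z$ at all test points. Then $|P'(0)|=O(J/\sqrt K)$.*

*Proof.* Let $\theta_1,\theta_2,\dots$ be the absolute values of the roots of $P$, with multiplicity. Then

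$$|P'(0)|\le\sum_i\frac1{\theta_i},\qquad |P(z)|\ge\prod_i|1-z/\theta_i|\quad\text{for }z>0.$$

Put $z_j=Ke^{jh-\tau}$ for all integers $j$. Choose $\tau\in[2\sigma,3\sigma]$ so that $|\ln(z_j/\theta_i)|\ge\epsilon$ for all $i$ and $j$. This is possible because $\sigma+2\epsilon<h$, so each root excludes a set of length at most $2\epsilon$, and $2T\epsilon<\sigma$. It follows that $\ln|1-z_j/\theta_i|\ge-p$.

Consider the function

$$F(y)=e^{-\nu'y}\max\{\ln|1-e^y|,\,-p\}.$$

By a classical integral,

$$\int_{-\infty}^\infty F(y)\,dy\ \ge\ \int_0^\infty w^{-\nu'-1}\ln|1-w|\,dw=\frac{\pi}{\nu'}\cot\pi\nu'.$$

Call the last number $I_0$. It is positive because $\nu'<1/2$.

The total variation of $F$ is $O(p)$ on $[-1,1]$ and $O(1)$ elsewhere. A Riemann sum with mesh $h$ therefore differs from the integral by $O(hp)=O(1/C_1)$, with a constant depending only on $\nu'$. Fix $C_1$ so that the difference is at most $I_0/2$.

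Let $\theta$ be one of the $\theta_i$, and put $\rho=z_0/\theta$. Take the Riemann sum at the points $\ln(z_j/\theta)$ and multiply by $\rho^{\nu'}$. This gives

$$h\sum_{j=-\infty}^{\infty}e^{-\nu'jh}\ln|1-z_j/\theta|\ \ge\ \frac{I_0}{2}\,\rho^{\nu'}. \tag{7.1}$$

For $0\le j<N$ let $\omega_j$ be proportional to $he^{-\nu'jh}$, with $\sum_j\omega_j=1$. The normalizing factor is $\Theta(1)$, and so is $L=\sum_j\omega_j\,jh$. Define

$$\Phi(\theta)=\sum_{j=0}^{N-1}\omega_j\ln|1-z_j/\theta|.$$

Suppose that $\rho\le2$. The terms of (7.1) with $j<0$ are not positive. For $j\ge N$ we have $\ln|1-z_j/\theta|\le1+jh$. So those terms contribute at most $O(Nh\,e^{-\nu'Nh})$, which is $O(1/T)$ by (3.1). Since $\rho^{\nu'}\ge\rho/2$, we get $\Phi(\theta)\ge\Omega(\rho)-O(1/T)$.

Suppose that $\rho>2$. Then $|1-z_j/\theta|\ge\rho e^{jh}/2$ for all $j\ge0$. Hence

$$\Phi(\theta)\ge\ln(e^L\rho/2)\ge\ln\big(1+(e^L-1)\rho/2\big).$$

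In both cases $\Phi(\theta)\ge\ln(1+\zeta\rho)-O(1/T)$ for a constant $\zeta>0$. Summing over the roots gives

$$\ln\Big(1+\zeta z_0\sum_i\frac1{\theta_i}\Big)\le\sum_{j=0}^{N-1}\omega_j\ln|P(z_j)|+O(1)\le\ln(J\sqrt{z_0})+\frac L2+O(1).$$

Since $z_0\ge K/2$, the claim follows. □

The first iteration overshoots the solution on the spokes. We now show that the next iterations only move further in the same direction.

**Theorem 7.1.** *For $1\le t\le T$, the entries of $x_t$ on the spokes have absolute value at least $0.91$.*

*Proof.* Apply Claim 7.1 to $U_t/U_t(0)$, with $J=O(n)$ from Theorem 6.1. Since $K=n^3$,

$$|U_t'(0)|=O(n^{-1/2})\,U_t(0)\le U_t(0)/10\qquad(t\le T). \tag{7.2}$$

Let $X_t$ and $Y_t$ be the spoke coordinates of $\hat r_t$ and $\hat u_t$, divided by $\hat b_{sp}$. Then $X_0=Y_0=1$. Since $T\delta$ and $\eta$ are small, unrolling the moves and perturbations gives

$$X_i=\langle1\rangle-\frac54\sum_{l<i}\langle1\rangle\,a_lY_l,\qquad Y_t=\sum_{i\le t}\langle1\rangle\,c_iX_i.$$

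Each occurrence of $\langle1\rangle$ stands for some number in $[0.9,1.1]$.

We prove by induction that $Y_t>0$. Suppose that $Y_l>0$ for all $l<t$. Then $X_i\le1.1$ for $i\le t$, and so $Y_l\le1.21\,U_l(0)$. Put $A_i=\sum_{l<i}a_lU_l(0)$. It follows that $X_i\ge0.9-1.7A_i$ for $i\le t$.

By (4.1), $A_i=-R_i'(0)$ and $\sum_{i\le t}c_iA_i=-U_t'(0)$. Using (7.2), we obtain

$$Y_t\ge0.8\,U_t(0)-2\,|U_t'(0)|>0.$$

Thus $d_t$ is positive on the three spokes where $b$ is positive. Also $\alpha_t>0$. Since rounding is monotone, the entries of $x_t$ on these spokes never decrease. At $t=1$ they equal $\alpha_0\ge0.91$. The other three spokes carry the negatives of these values. □

## 8 Extensions

In this section we relate Theorem 3.1 to the cost of the method and to the interior point algorithm.

**8.1 Bit Complexity.** Longer numbers may reduce the number of iterations, but each iteration then costs more. Charge $p$ bit operations for each arithmetic operation. The count of $n$ iterations at logarithmic precision would give a cost of $O(mn\log n)$. The next theorem shows that the worst-case cost is larger by a factor of $\Omega(n/\log^2n)$.

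**Theorem 8.1.** *There is a constant $A$ such that the following holds for all large $n$ and all $p\ge A\log n$. On some system (1.1) with $n$ nodes, $n\le m\le2n$ edges and condition number at most $n^A$, CG needs $\Omega(n^2/(p\log n))$ iterations to bring the relative Euclidean error below $1/20$. It therefore needs $\Omega(mn^2/\log n)$ bit operations.*

*Proof.* Let $C$ be the constant of Theorem 3.1 for $\nu=1/4$. Put $A=\max(C,8)$ and $\kappa=n^A$. If $n\ge Cp\log\kappa$, that theorem gives more than $n^2$ iterations.

Otherwise $p\log n=\Omega(n)$, and it is enough to force $n/4$ iterations. We use the standard locality argument. Take a directed cycle whose weights all equal a power of two in $[n,2n)$, and let $b$ be a coordinate vector. The condition number is $O(n^2)$.

The constant vector has eigenvalue $1$. For $1\le i\le n/2$, the Fourier modes $\pm i$ have eigenvalue at least $16i^2$. So $M^{-1}b$ is within $0.1/\sqrt n$ of the vector with all entries $1/n$.

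Each multiplication extends the support by at most one edge in each direction, with or without rounding. For $t\le n/4$, the vector $x_t$ thus vanishes on at least half of the edges, and its relative error exceeds $1/2$. □

**8.2 Points Near the Central Path.** One might hope that the invariant maintained by the interior point algorithm excludes our systems. We show that it does not.

We recall the setting of [7] for a single commodity. In this subsection $x,x^s$ are the flows and the unused capacities, $z,z^s$ are their dual slacks, and $u$ is the vector of capacities. A point with positive coordinates is primal-dual feasible when

$$x+x^s=u,\qquad z-z^s=c+B^TBx,$$

where each $|c_e|$ is at most twice the demand. The algorithm maintains the invariant

$$\sum_e(x_ez_e-\mu)^2+\sum_e(x_e^sz_e^s-\mu)^2\le0.01\mu^2. \tag{8.1}$$

With $\hat\mu=\mu(1-0.1/\sqrt m)$, the first system that its conjugate gradient variant solves at such a point is (1.1) with

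$$s_e=\sqrt{x_e/z_e}\qquad\text{and right-hand side}\qquad (x_ez_e-\hat\mu)/\sqrt{x_ez_e}. \tag{8.2}$$

**Theorem 8.2.** *On the graph of Section 3 there is a feasible single commodity instance, with real capacities between $2$ and $O(\kappa)$, and a primal-dual feasible point satisfying (8.1), at which (8.2) is the system of Theorem 3.1 with $b$ scaled by a power of two. The lower bound holds for the scaled system.*

*Proof.* Take source $o_0$, sink $o_1$ and demand $2$, so that $|c_e|\le4$. Choose $\mu$ so that $\hat\mu=100\kappa$. For a power of two $\vartheta$, let $w_e>0$ solve $w_e-\hat\mu/w_e=\vartheta b_e$. Set

$$x_e=s_ew_e,\qquad z_e=w_e/s_e,\qquad z^s=z-c-B^TBx,\qquad x_e^s=\mu/z_e^s,\qquad u=x+x^s.$$

Then (8.2) has the weights $s_e$ and the right-hand side $\vartheta b$.

As $\vartheta\to0$, every $w_e$ tends to $w=10\sqrt\kappa$. In the limit, $Bx$ equals $-w/2$ at the triangle nodes, $w$ at the heads of the spokes, and $0$ elsewhere. On triangle and leaf edges, $(B^TBx)_e=0$ and $z_e\ge40$. On the other edges, $(B^TBx)_e\le3w/2$ and $z_e=2w$.

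So $z_e^s\ge z_e/6>0$ once $\vartheta$ is sufficiently close to zero. The capacities then lie in the stated range, and the edge $o_0o_1$ can carry the demand.

The second sum in (8.1) is zero. Since $w_e^2=\hat\mu+\vartheta b_ew_e$, the first sum is

$$0.01\mu^2-\frac{0.2\,\mu w}{\sqrt m}\,\vartheta\sum_eb_e+o(\vartheta).$$

All entries of $b$ cancel except those on the ring, which are positive. Hence (8.1) holds for $\vartheta$ sufficiently close to zero.

Finally, scaling $b$ by a power of two scales every vector of CG by exactly the same factor. □

Theorem 8.2 does not say that the algorithm visits this point when run from its own starting point. It shows that no analysis based only on feasibility, the invariant (8.1) and the condition number can justify $n$ iterations at logarithmic precision.
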